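# Asynchronous estimation from relative measurements: a short proof of exponential convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carli, Carron, Schenato and Todescato showed that an asynchronous broadcast algorithm with local memory converges exponentially to a least-squares estimate from noisy relative measurements. They treat uniformly and randomly persistent communications separately, by means of two general consensus theories. We derive both results from one elementary lemma, proved by induction on the distance between two nodes. No external convergence theorem is used, and the constants are explicit. The same lemma gives convergence whenever every node transmits infinitely often. We also give a short proof of their theorem on the rate of convergence in expectation for regular graphs.

## I. Introduction

In sensor localization, calibration and clock synchronization, each device of a network must recover its own variable from noisy differences with nearby devices. The optimal estimate solves a least-squares problem, which one would like to solve by local broadcasts and without a common clock.

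The asynchronous consensus-based localization (a-CL) algorithm of Carli, Carron, Schenato and Todescato [1], see also [2], does this by letting each node remember the last value heard from each neighbor. The main result of [1], Propositions IV.2 and IV.3, is its exponential convergence under uniformly and under randomly persistent communications. The first case is reduced to the theorem of Nedić and Ozdaglar on consensus with bounded delays [3]. The second is lifted to a product of random $2N\times 2N$ matrices. It is then settled with an almost sure consensus criterion and a Kronecker-product analysis of second moments, both due to Fagnani and Zampieri [4].

More direct tools exist. The classical argument for delayed consensus [5], [6] uses positive self-weights to follow the influence of one node through the network, and a bound on the delays to dispose of outdated values. Its contraction factor deteriorates with that bound, which cannot be dropped in general [5, p. 485]. Random products can be treated block by block, as in [7], once the blocks have been shown to be scrambling with positive probability.

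Our contribution is a proof that needs no analysis of delays. A node running a-CL recomputes its estimate every time one of its stored copies is overwritten. Whatever it broadcasts has therefore been computed from the *latest* broadcasts of all its neighbors. This lets us compare the latest broadcasts of two nodes directly, by induction on their distance. The argument uses no matrix products, no lower bound on the self-weights and no bound on the time between transmissions. The two communication scenarios then differ only in how one counts the rounds in which all nodes transmit.

Several ingredients are borrowed. The passage to error variables is from [1], the nested intervals are classical [5], [6], and the counting of favorable random blocks is standard [7]. The closest argument we know is that of Amir, Nazarov and Peres [8, Sec. 2] for Lipschitz learning, a nonlinear dynamics without memory. They improve a modulus of continuity at each round by using the neighbor on a shortest path, and our induction is a simple form of that idea. A related two-node comparison appears in [9]. What we add is the observation, relation (5) below, that makes this idea apply in spite of the memory variables.

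## II. Problem Formulation

Let $\mathcal G=(V,\mathcal E)$ be a weakly connected directed graph without self-loops, where $V=\{1,\dots,N\}$ and $N\ge2$. Each edge $(i,j)$ carries a measurement $z_{ij}=x_i-x_j+n_{ij}$, whose noise has variance $R_{ij}>0$. In vector form $\mathbf z=A\mathbf x+\mathbf n$, where $A$ is the incidence matrix. Let $R=\operatorname{diag}(R_{ij})$.

The optimal estimates are the minimizers of $(\mathbf z-A\mathbf x)^TR^{-1}(\mathbf z-A\mathbf x)$. They are the vectors $x^*+\alpha\mathbf 1$ with $\alpha\in\mathbb R$, where $x^*$ is the minimum norm solution of
$$A^TR^{-1}A\,x^*=A^TR^{-1}\mathbf z. \tag{1}$$

Two nodes are *neighbors* if an edge joins them in either direction, and $\mathcal N_j$ is the set of neighbors of $j$. Distances refer to this connected undirected graph. We denote its diameter by $D$ and its largest degree by $d_{\max}$. Finally, $R_{\min}=\min R_{ij}$ and $\|\cdot\|$ is the Euclidean norm.

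## III. The synchronous algorithm

As in [1], we fix $0<\epsilon<R_{\min}/(2d_{\max})$ throughout and set
$$P=[p_{jh}]=I-\epsilon A^TR^{-1}A,\qquad b=\epsilon A^TR^{-1}\mathbf z .$$
We have $0<p_{jh}\le 2\epsilon/R_{\min}<1/d_{\max}$ for $h\in\mathcal N_j$, the other off-diagonal entries vanish, and $P\mathbf 1=\mathbf 1$. Hence $P$ is stochastic and
$$\eta:=\min\{p_{jh}: j\in V,\ h\in\mathcal N_j\}\in(0,1).$$
Equation (1) reads
$$x^*=Px^*+b. \tag{2}$$

The synchronous algorithm is $\hat x(k+1)=P\hat x(k)+b$, so that $\hat x(k)-x^*=P^k(\hat x(0)-x^*)$. The symmetric matrix $I-P$ has kernel $\mathbb R\mathbf 1$ and, by Gershgorin's theorem, eigenvalues in $[0,2)$. Diagonalizing $P$ gives [1, Prop. III.1]: $\hat x(k)$ tends to $x^*+\mathbf 1\mathbf 1^T\hat x(0)/N$ at rate $esr(P)<1$. Here the essential spectral radius $esr$ is the largest modulus of the eigenvalues left after removing one copy of $1$. This convergence result is not used below.

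## IV. The asynchronous algorithm

The a-CL algorithm of [1] is the following.

**Processor states:** Node $j$ holds an estimate $\hat x_j$ and, for each $h\in\mathcal N_j$, a copy $\hat x^{(j)}_h$ of the estimate of $h$.

**Initialization:** Estimates and copies start from arbitrary real values.

**Transmission iteration:** At time $k=0,1,\dots$ a single node $i=\sigma(k)$ broadcasts $\hat x_i(k)$.

**Update iteration:** Each $j\in\mathcal N_i$ computes
$$
\begin{aligned}
\hat x^{(j)}_i(k+1)&=\hat x_i(k),\\
\hat x_j(k+1)&=p_{jj}\hat x_j(k)+\sum_{h\in\mathcal N_j}p_{jh}\,\hat x^{(j)}_h(k+1)+b_j .
\end{aligned} \tag{3}
$$
All other variables keep their values.

**Definition IV.1.** A *round* is a time interval $[s,t)$, of any length, in which every node transmits at least once. Communications are *uniformly persistent* if, for some integer $\tau$, every interval $[k,k+\tau)$ is a round. They are *randomly persistent* if the $\sigma(k)$ are independent and $\mathbb P[\sigma(k)=i]=\beta_i>0$ for all $i$ and $k$.

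Independence is tacit in the definition given in [1] and is used in the proof there. Without it, $\sigma(k)=\sigma(0)$ for all $k$ would be allowed.

**Theorem IV.2.** *Consider the a-CL algorithm with any initialization, and let*
$$\theta=(1-\eta^{D+1})^{1/(D+1)}<1,\qquad C=\frac{2\sqrt N}{1-\eta^{D+1}} .$$

*(i) If every node transmits infinitely often, then $\hat x(k)$ converges to an optimal estimate $x^\infty=x^*+\alpha\mathbf 1$, where $\alpha$ depends on the initialization and on $\sigma$. In particular this holds under uniformly persistent communications, and almost surely under randomly persistent ones.*

*Let $\Delta$ be the largest of the initial deviations $|\hat x_j(0)-x^\infty_j|$ and $|\hat x^{(j)}_h(0)-x^\infty_h|$.*

*(ii) Under uniformly persistent communications, for all $k$,*
$$\|\hat x(k)-x^\infty\|\le C\,\theta^{k/\tau}\Delta .$$

*(iii) Under randomly persistent communications, let $\tau$ be any positive integer with $\sum_i(1-\beta_i)^\tau\le 1/2$. Then, for all $k$,*
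$$\mathbb E\big[\|\hat x(k)-x^\infty\|^2\big]\le C^2\Big(\frac{1+\theta^2}{2}\Big)^{k/\tau}\,\mathbb E[\Delta^2].$$

### A. Contraction over $D+1$ rounds

Call *errors* the quantities $\xi_j=\hat x_j-x^*_j$ and $\xi^{(j)}_h=\hat x^{(j)}_h-x^*_h$. By (2), they obey (3) with $b=0$. Let $\mathcal I(k)$ be the smallest closed interval containing all the errors at time $k$, and let $W(k)$ be its length. Each new error is a convex combination of old ones, so
$$\mathcal I(k+1)\subseteq\mathcal I(k). \tag{4}$$

**Lemma IV.3.** *If $[k,k')$ contains $D+1$ disjoint rounds, then $W(k')\le(1-\eta^{D+1})\,W(k)$.*

*Proof.* Write $\mathcal I=\mathcal I(k)$ and $W=W(k)$. Split $[k,k')$ into rounds $[k,t_0),[t_0,t_1),\dots,[t_{D-1},t_D)$ with $t_D=k'$.

Let $t\ge t_0$. All copies of a node $h$ then hold its latest broadcast, whose error we denote by $y_h(t)$. Every node $j$ has been updated since time $k$, and none of its copies has changed after its last update. So $\xi_j(t)=p_{jj}w+\sum_{h\in\mathcal N_j}p_{jh}y_h(t)$, where $w$ and all the $y_h(t)$ lie in $\mathcal I$ by (4). Since $p_{jh}\ge\eta$,
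$$\xi_j(t)\in\eta\,y_h(t)+(1-\eta)\,\mathcal I\qquad\text{for all } h\in\mathcal N_j,\ t\ge t_0. \tag{5}$$

We claim that, if $i$ and $j$ are at distance $d$, then
$$|y_j(t)-y_i(t)|\le(1-\eta^d)\,W\qquad\text{for all } t\ge t_d. \tag{6}$$
This is trivial for $d=0$. For $d\ge1$, let $s$ be the last time before $t$ at which one of the two nodes transmits, say $\sigma(s)=j$. Then $s\ge t_{d-1}$, $y_j(t)=\xi_j(s)$ and $y_i(t)=y_i(s)$. Choose $h\in\mathcal N_j$ at distance $d-1$ from $i$. By (5) and the induction hypothesis,
$$
\begin{aligned}
|y_j(t)-y_i(t)|&\le\eta\,|y_h(s)-y_i(s)|+(1-\eta)W\\
&\le\eta(1-\eta^{d-1})W+(1-\eta)W=(1-\eta^d)W .
\end{aligned}
$$

By (6), the numbers $y_h(k')$ lie in an interval $\mathcal J\subseteq\mathcal I$ of length at most $(1-\eta^D)W$. The interval $\eta\mathcal J+(1-\eta)\mathcal I$ contains $\mathcal J$ and, by (5), every $\xi_j(k')$. Its length is at most $(1-\eta^{D+1})W$. ∎

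### B. Convergence under uniformly and randomly persistent communications

*Proof of Theorem IV.2.* Let $r(k)$ be the largest number of disjoint rounds in $[0,k)$. Applying the lemma $\lfloor r(k)/(D+1)\rfloor$ times and using (4), we get $W(k)\le\theta^{r(k)-D}W(0)$.

If every node transmits infinitely often, then $r(k)\to\infty$, and the nested intervals $\mathcal I(k)$ shrink to a point $\alpha$. This proves (i). Since $\alpha\in\mathcal I(k)$ for every $k$,
$$\|\hat x(k)-x^\infty\|\le\sqrt N\,W(k)\le\tfrac12\,C\,\theta^{r(k)+1}\,W(0). \tag{7}$$
Moreover $W(0)\le2\Delta$, because every initial error is within $\Delta$ of $\alpha$.

In the uniform case $r(k)+1\ge k/\tau$, and (ii) follows.

In the random case, the blocks $[0,\tau),[\tau,2\tau),\dots$ are rounds independently of one another, each with probability at least $1/2$ by the union bound. The interval $[0,k)$ contains $\lfloor k/\tau\rfloor$ of these blocks, so
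$$\mathbb E\big[\theta^{2r(k)+2}\big]\le\theta^2\Big(\frac{1+\theta^2}{2}\Big)^{\lfloor k/\tau\rfloor}\le\Big(\frac{1+\theta^2}{2}\Big)^{k/\tau}.$$
Since $W(0)$ is deterministic, $W(0)^2\le4\,\mathbb E[\Delta^2]$. Squaring (7) and taking expectations gives (iii). ∎

**Remark IV.4.** Propositions IV.2 and IV.3 of [1] are written with $\|\hat x(0)-x^\infty\|$ in place of $\Delta$. If each copy starts equal to the corresponding estimate, then $\Delta\le\|\hat x(0)-x^\infty\|$, and we obtain those inequalities with the constants above. For arbitrary initial copies we obtain them whenever their right-hand side is nonzero, by letting $C$ depend on the initialization. The mean-square inequality as printed in [1], with a limit in $k$ on its left, follows in every case.

When its right-hand side vanishes, the deterministic inequality of [1] can fail, so the copies must be counted. Take a triangle with schedule $1,2,3,1,2,3,\dots$, and let all initial errors be zero except $\xi^{(2)}_3(0)=a$ and $\xi^{(3)}_2(0)=a'$. The limit $\alpha$ is linear in $(a,a')$, so it vanishes for some $(a,a')\ne(0,0)$. Then $\hat x(0)=x^\infty$, while $\hat x(1)-x^\infty=(0,\,p_{23}a,\,p_{32}a')^T\neq0$.

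## V. Convergence rate in expectation for regular graphs

We now adopt the setting of [1, Sec. V]. Every node has $\nu$ neighbors, $p_{jh}=1/(\nu+1)$ for $h\in\mathcal N_j\cup\{j\}$, and $\beta_i=1/N$ for all $i$. Once the copies of each node agree, a transmission by node $i$ multiplies the vector $(\xi,y)\in\mathbb R^{2N}$ by a matrix $Q_i$. The expected errors are then governed by $\bar Q=\frac1N\sum_iQ_i$.

Write the eigenvalues of $P$ as $1-\gamma_i$, with $0=\gamma_1<\gamma_2\le\dots\le\gamma_N\le2$, and set
$$\kappa=\frac{\nu^2+1}{\nu+1},\qquad u=1-\frac\kappa N,\qquad v=1-\frac\nu N,$$
$$f_\gamma(s)=(s-1)(s-u)+\frac\gamma N\,(s-v).$$

**Theorem V.1.** *The eigenvalues of $\bar Q$ are the roots of $f_{\gamma_1},\dots,f_{\gamma_N}$, and $esr(\bar Q)$ is the largest modulus of a root of $f_{\gamma_2}$.*

Appendix A contains the proof, in which a sign test for a quadratic replaces the root locus analysis of [1].

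**Remark V.2.** The first assertion is [1, Lemma V.2]. The second is the conclusion of [1, Thm. V.3] in the case $1-esr(P)\le\gamma^*$, where $\gamma^*$ is an explicit threshold. That theorem gives a different value when $1-esr(P)>\gamma^*$. Appendix B shows that $\gamma^*\ge1$, so this second case never occurs and Theorem V.1 implies the whole statement.

## VI. Conclusion

The errors stored by the a-CL algorithm lie in an interval that contracts by a fixed factor every $D+1$ rounds, however long the rounds are. This gives exponential convergence in both scenarios of [1], and convergence for every schedule in which no node falls silent forever. The argument relies on each broadcast reaching all neighbors at once, as in the model of [1]. The factor $\theta$ is conservative, and we do not address Conjecture IV.4 of [1] on the mean-square rate.

## Appendix

### A. Proof of Theorem V.1

Let $H=(\nu+1)P-I$ be the adjacency matrix. Node $j$ is updated for $\nu$ of the $N$ possible transmitters. A given neighbor $h$ contributes $\xi_h$ in one of these cases and $y_h$ in the other $\nu-1$. Hence
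$$\bar Q=I-\frac1N\begin{bmatrix}\dfrac{\nu^2I-H}{\nu+1}&-\dfrac{\nu-1}{\nu+1}H\\[2mm]-I&I\end{bmatrix}.$$
The eigenvalues of $H$ are $\nu-(\nu+1)\gamma_i$. Diagonalizing $H$ splits the bracketed matrix into $2\times2$ blocks with trace $\kappa+\gamma_i$ and determinant $\nu\gamma_i$. The corresponding blocks of $\bar Q$ have characteristic polynomials
$$(s-1)^2+\frac{\kappa+\gamma_i}{N}(s-1)+\frac{\nu\gamma_i}{N^2}=f_{\gamma_i}(s).$$
This proves the first assertion, by the same computation as in [1].

Since $1\le\kappa\le\nu<N$, we have $0<v\le u$. The roots of $f_\gamma$ have mean $c(\gamma)=(1+u-\gamma/N)/2$ and product $f_\gamma(0)=u-\gamma v/N$. Both decrease with $\gamma$, and $c(\gamma)\ge0$ for $\gamma\le2$.

The principal submatrix of $P$ on two adjacent nodes has four equal positive entries, so it is positive semidefinite. By the min-max principle the second eigenvalue of $P$ is nonnegative, that is, $\gamma_2\le1$. Let $\varrho$ be the largest modulus of a root of $f_{\gamma_2}$. Then
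$$\varrho\ge c(\gamma_2)=u+\frac{\kappa-\gamma_2}{2N}\ge u\ge v .$$
The roots of $f_0$ are $1$ and $u$. It therefore remains to show that the roots of $f_\gamma$ have modulus at most $\varrho$ for $\gamma_2\le\gamma\le2$.

If they are not real, their squared modulus is $f_\gamma(0)\le f_{\gamma_2}(0)\le\varrho^2$.

If they are real, write them as $c(\gamma)\pm\delta$ with $\delta\ge0$. Since $\varrho\ge v$ and $f_{\gamma_2}$ has no real root larger than $\varrho$,
$$(\varrho-c(\gamma))^2-\delta^2=f_\gamma(\varrho)\ge f_{\gamma_2}(\varrho)\ge0 .$$
As $0\le c(\gamma)\le\varrho$, this gives $|c(\gamma)\pm\delta|\le c(\gamma)+\delta\le\varrho$. ∎

### B. Proof that $\gamma^*\ge1$

The threshold of [1, Thm. V.3] is $\gamma^*=\big(\nu-1+N(\nu+1)-\sqrt\Theta\big)/(\nu+1)$, where
$$\Theta=N^2(\nu+1)^2-2N(\nu^3+\nu+2)+(\nu-1)^2+(\nu^2+1)^2 .$$
Put $X=N(\nu+1)-\nu^2+\nu-2$. From $N\ge\nu+1$ we get $X\ge3\nu-1$, and so $\nu X\ge\nu^2+1$. Therefore
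$$0\le\Theta=X^2+2(\nu-1)(\nu^2+1)\le\big(X+\nu(\nu-1)\big)^2=\big(N(\nu+1)-2\big)^2,$$
which yields $\gamma^*\ge1$. ∎

The proof of [1, Cor. V.7] applies the second case to complete graphs and arrives at $2(N-1)/N^2$. That value is incorrect for $N\ge3$, because for these graphs $\gamma_2=1$ and $esr(\bar Q)\ge c(1)\ge1/2$.
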